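# Weisfeiler and Leman Read the Clock: Two-Sided Tests and Optimal Message Passing in Linear-Size Event Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-respecting path isomorphism regards two temporal graphs as equal if influence can travel through them in the same ways. Heeg, Sauer, Mutzel and Scholtes reduced it to isomorphism of augmented event graphs, which can have quadratically many edges, and obtained a one-sided Weisfeiler-Leman (WL) test. We strengthen their theorem in two ways, for all temporal graphs and every waiting time. First, once a bijection between the nodes is fixed, WL equivalence already implies isomorphism. The test is therefore two-sided whenever it separates the nodes, however many events remain unseparated. Second, the augmented event graph can be replaced by a *clock graph* with at most six edges per event, on which the test runs in near-linear time. We further show that WL on the clock graph is the most expressive local scheme that is invariant under time-respecting path isomorphism. WL on the augmented event graph has this property only for the waiting times $1$ and $\infty$.

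## 1 Motivation

In a temporal graph, one timestamped edge, or *event*, can pass influence on to another only if the second starts where the first ends and follows it within a waiting time $\delta$. Many different choices of timestamps lead to the same time-respecting paths. A learning method that targets these paths should ignore such differences and detect as many others as it can.

Heeg et al. [7] formalize this goal as *time-respecting path isomorphism*. Their main theorem says that it is equivalent to static isomorphism of *augmented event graphs*. They apply the directed Weisfeiler-Leman algorithm (D-WL), and a matching neural network, to these graphs.

This leaves three gaps. The test can certify that two temporal graphs differ, but not that they agree. The augmented event graph can be dense: if $m/2$ events enter a node at time $1$ and $m/2$ leave it at time $2$, it has more than $m^2/4$ edges. Finally, it is not known whether another invariant message passing scheme could see more. In particular, [7] leaves open the comparison with the temporal computation trees of Souza et al. [16].

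For temporal graphs with $n$ nodes and $m$ events, we prove the following.

- **Isomorphism can be weakened to WL equivalence.** A node bijection belongs to a time-respecting path isomorphism if and only if D-WL accepts it. The event mapping is then found by sorting each color class by time (Theorem 1).
- **Linear size suffices.** The clock graph has at most $6m$ edges and has exactly the time-respecting path isomorphisms as its isomorphisms (Theorem 1).
- **The test becomes two-sided.** Whenever D-WL separates the nodes, it decides isomorphism in $O((n+m)\log(n+m))$ time. This covers almost every underlying static graph, with arbitrary timestamps. We also obtain an event graph compression that, unlike the one in [7], preserves all isomorphisms (Corollary 1).
- **The clock graph is optimal for message passing.** Its D-WL colors describe the computation trees exactly up to time-respecting path isomorphism (Theorem 2). The augmented event graph is strictly weaker if and only if $2\le\delta<\infty$ (Theorem 3).

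## 2 Related Work

Several notions of temporal graph isomorphism are in use. Beddar-Wiesing et al. [4] compare snapshots separately. Gao and Ribeiro [6] and Wałęga and Rawson [19] preserve timestamps or their differences. Souza et al. [16] relate temporal message passing to computation trees that carry timestamps. Madathil, Meeks and Roth [10] prove a Lovász-type theorem for isomorphisms that preserve the global order of timestamps. All of these differ from the notion of [7], for which we know of no earlier linear-size reduction or completeness theorem for WL.

Event graphs are surveyed by Mellor [11]. Oettershagen et al. [12] apply WL kernels to line graph expansions and to time expansions. Time expansions have linear size, but they record orders between events that a time-respecting path isomorphism may change. Stamm, Naima and Schaub [18] compute a temporal color refinement in $O(m\log m)$ time per round. It looks only forward in time and has no bound on the waiting time.

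In the static setting, color refinement separates all vertices of almost every graph [3], and the graphs that it identifies have been characterized [2, 8]. Theorem 1 does not follow from this characterization, as an example in Section 4 shows. The link between color refinement and universal covers is classical [1, 9] and is the model for Theorem 2.

The transitions at a single node form a bipartite permutation graph [17]. Connected graphs of this class are known to have a unique representation up to reflections and exchanges of twins (see [14]). Lemma 2(a) is a version of this fact, for which we include a short proof.

## 3 Preliminaries

We fix a waiting time $\delta\in\{1,2,\dots\}\cup\{\infty\}$. We speak of *nodes* in temporal graphs and of *vertices* in static graphs.

**Definition 1 (Temporal graph).** A temporal graph $G=(V,E)$ has a finite set $V$ of nodes and a finite set $E\subseteq V\times V\times\mathbb N$ of events. The event $e=(u,v;t)$ has tail $u$, head $v$ and time $t(e)=t$. We write $e\rightsquigarrow f$ if the head of $e$ is the tail of $f$ and $1\le t(f)-t(e)\le\delta$. In this case $e$ is a *predecessor* of $f$, and $f$ is a *successor* of $e$.

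We put $n=|V|$, $m=|E|$ and $N=n+m$. Nodes may carry labels, which all node mappings must preserve. A *time-respecting path* is a sequence $(v_0,e_1,v_1,\dots,e_k,v_k)$ in which $e_i$ leads from $v_{i-1}$ to $v_i$ and $e_1\rightsquigarrow\dots\rightsquigarrow e_k$.

**Definition 2 (Time-respecting path isomorphism [7]).** Bijections $\pi_V\colon V_1\to V_2$ and $\pi_E\colon E_1\to E_2$ form a time-respecting path isomorphism if they map the time-respecting paths of $G_1$ onto those of $G_2$. We then write $G_1\cong G_2$.

Paths of lengths one and two determine all others. The definition is therefore equivalent to the condition that, for all $e,f\in E_1$,

$$\pi_V\text{ maps the tail and head of }e\text{ to those of }\pi_E(e),\qquad e\rightsquigarrow f\iff\pi_E(e)\rightsquigarrow\pi_E(f).\tag{1}$$

**Definition 3 (Augmented event graph [7]).** The graph $G^{\rm aug}$ has the vertex set $V\cup E$. It has the edges $u\to e\to v$ for each event $e=(u,v;t)$, and the edge $e\to f$ whenever $e\rightsquigarrow f$. Vertex labels tell nodes from events and include the node labels.

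Condition (1) says that $\pi_V\cup\pi_E$ is an isomorphism of the augmented event graphs. This is Theorem 1 of [7].

On a directed graph with edge labels $\ell$, D-WL starts from the vertex labels $c^0$ and computes

$$c^{r+1}(x)=\Big(c^r(x),\ \{\!\{(\ell(y,x),c^r(y)):y\to x\}\!\},\ \{\!\{(\ell(x,y),c^r(y)):x\to y\}\!\}\Big).$$

It *distinguishes* two graphs if their multisets of colors differ in some round. A coloring of their disjoint union is *equitable* if it refines the vertex labels and a further round splits no class. It is *balanced* if each class has equally many vertices in both graphs.

The stable coloring reached by D-WL is the coarsest equitable one. Hence D-WL fails to distinguish two graphs exactly when they have a balanced equitable coloring. For $s$ vertices and edges, the stable coloring can be computed in $O(s\log s)$ time [5]; edge labels and directions can be encoded by subdividing each edge twice. Our time bounds count operations on timestamps and labels at unit cost.

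## 4 Isomorphisms in Temporal Graphs

Each event has two *ports*: a *departure* at its tail and an *arrival* at its head. The *transition graph* $B_v$ is the bipartite graph on the ports at $v$ that joins the arrival of $e$ to the departure of $f$ if $e\rightsquigarrow f$. Isomorphisms of transition graphs must map arrivals to arrivals. We name ports by their events.

The successors of $e$ are the departures at its head in the window $[t(e)+1,t(e)+\delta]$. This gives our starting point.

**Observation 1.** Sort any set of departures at $v$ by time, breaking ties arbitrarily. The successors of an arrival $e$ form an interval of this list. Among arrivals for which the interval is nonempty, both of its ends are nondecreasing in $t(e)$.

Between two classes of an equitable coloring, this leaves no freedom.

**Lemma 1.** Let $e_1,\dots,e_p$ be arrivals and $f_1,\dots,f_q$ departures at one node, both lists nonempty and sorted by time. Suppose that each $e_i$ has exactly $a\ge1$ successors among the $f_j$, and each $f_j$ has exactly $b$ predecessors among the $e_i$. Then

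$$e_i\rightsquigarrow f_j\iff\lceil i/b\rceil=\lceil j/a\rceil .$$

We next encode $B_v$ in linear space. Chaining the ports in temporal order would not be invariant. For example, let $\delta=2$, let arrivals $e,e'$ have times $1,2$, and let departures $f,f'$ have times $2,3$. Changing these times to $2,1$ and $4,3$ reverses both orders and leaves $B_v$ unchanged. We therefore measure time by counting arrivals, and we read it in both directions.

**Definition 4 (Sessions and clocks).** A *session* is a connected component of some $B_v$ that has at least one edge. For a departure $f$ at $v$, let $\alpha(f)$ be the number of arrivals at $v$ with time less than $t(f)-\delta$, and $\beta(f)$ the number with time less than $t(f)$. Put $\kappa=\alpha+\beta$. The *clocks* of a session $K$ are the functions

$$\kappa-\min\nolimits_K\kappa\qquad\text{and}\qquad\max\nolimits_K\kappa-\kappa$$

on the departures of $K$. If $\kappa$ is constant on $K$, there is only one clock.

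For a clock $\gamma$ and an arrival $e$ of $K$, let $I_\gamma(e)$ be the smallest interval that contains the $\gamma$-values of all successors of $e$.

**Lemma 2.**

(a) Every isomorphism between two sessions carries the clocks of one to the clocks of the other.

(b) For a clock $\gamma$, an arrival $e$ and a departure $f$ of one session, $e\rightsquigarrow f$ holds if and only if $\gamma(f)\in I_\gamma(e)$.

**Definition 5 (Clock graph).** To obtain $G^{\rm clk}$ from $G^{\rm aug}$, delete all edges between events. For each session $K$ and each clock $\gamma$ of $K$, add a vertex $h$ with the label *hub*, together with

- an edge $e\to h$ with label $I_\gamma(e)$ for each arrival $e$ of $K$;
- an edge $h\to f$ with label $\gamma(f)$ for each departure $f$ of $K$.

Each edge label consists of one or two integers between $0$ and $2m$. Appendix B gives a variant with no edge labels and at most $10m$ edges.

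To *pin* two augmented event graphs or clock graphs by a bijection $\pi_V$, we give each pair $\{v,\pi_V(v)\}$ a new label of its own. Events receive no additional labels.

**Theorem 1.** The clock graph has at most $n+3m$ vertices and $6m$ edges, and can be built in $O(N)$ time from the events sorted by time. For temporal graphs $G_1,G_2$ and a bijection $\pi_V\colon V_1\to V_2$, the following are equivalent:

(i) $\pi_V$ is the node mapping of a time-respecting path isomorphism.

(ii) $\pi_V$ extends to an isomorphism between $G_1^{\rm clk}$ and $G_2^{\rm clk}$.

(iii) D-WL does not distinguish $G_1^{\rm clk}$ and $G_2^{\rm clk}$ pinned by $\pi_V$.

(iv) D-WL does not distinguish $G_1^{\rm aug}$ and $G_2^{\rm aug}$ pinned by $\pi_V$.

The isomorphisms of the clock graphs, restricted to nodes and events, are exactly the time-respecting path isomorphisms. Under (iii) or (iv), one is obtained by mapping the $i$-th earliest event of each stable color in $G_1$ to the $i$-th earliest event of that color in $G_2$.

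*Proof sketch.* By Lemma 2, hubs are invariant and determine the relation $\rightsquigarrow$. This gives (i)⇒(ii)⇒(iii)⇒(iv). Under (iv), events of one color share their tail and head. Lemma 1 then expresses $\rightsquigarrow$ in terms of colors and ranks, by the same formula in both graphs. Appendix A contains the full proof. ∎

The implication (iv)⇒(i) relies on both graphs being temporal. Let $\delta=5$, and take events from $u$ to $v$ at times $1,2,5,8,10,11$ and from $v$ to $w$ at times $3,6,9,12,15$. On $G^{\rm aug}$, D-WL separates the three nodes. Its event classes are the first six events, $\{3,9,15\}$ and $\{6,12\}$.

Now rewire the first six events so that their successor sets are the six different pairs in $\{3,9,15\}\times\{6,12\}$. The resulting static graph has the same colors. It is not isomorphic to $G^{\rm aug}$, where the events at times $1$ and $2$ have the same successors. By Theorem 1, no choice of timestamps realizes it.

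**Consequences for Isomorphism Testing.** Give all nodes of $G$ distinct labels and compute the stable coloring of $G^{\rm aug}$. Merge each event class into one vertex, labeled with the size of the class. Label an edge from a class $P$ to a class $Q$ with the number of successors that an event of $P$ has in $Q$. Finally, restore the original node labels. We call the result the *quotient* of $G$.

**Corollary 1.** Let $G_1$ and $G_2$ have $n$ nodes and $m$ events each.

(a) Suppose that D-WL on $G_1^{\rm aug}$ gives the nodes of $G_1$ distinct colors. Then $G_1\cong G_2$ if and only if D-WL does not distinguish $G_1^{\rm aug}$ and $G_2^{\rm aug}$. The same holds for clock graphs, where the test and the construction of an isomorphism take $O(N\log N)$ time.

(b) If at most $k$ nodes share a stable color in $G_1^{\rm clk}$, then $G_1\cong G_2$ can be decided in $2^{O(k)}N^{O(1)}$ time.

(c) $G_1\cong G_2$ if and only if their quotients are isomorphic.

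Part (a) is the typical case. Color refinement gives distinct colors to all vertices of a $1-o(1)$ fraction of the undirected graphs on $n$ labeled vertices [3]. When computed on the underlying simple graphs, these colors are preserved by time-respecting path isomorphisms, so we may use them as node labels. For almost every underlying graph, (a) thus applies to all choices of directions, multiplicities, timestamps and $\delta$.

The hypothesis of (a) cannot be relaxed to allow even one unseparated pair. For finite $\delta$, compare

$$\begin{aligned}E_1&=\{(x,z;1),\ (z,x;2),\ (y,z;\delta+3),\ (z,y;\delta+4)\},\\ E_2&=\{(x,z;1),\ (z,y;2),\ (y,z;\delta+3),\ (z,x;\delta+4)\}.\end{aligned}$$

The classes $\{z\}$, $\{x,y\}$, events into $z$, events out of $z$, and hubs give a balanced equitable coloring. However, only $G_1$ has a closed time-respecting path of length two.

## 5 Message Passing in Clock Graphs

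With injective aggregation and combination functions, Dir-GNN has the expressive power of D-WL [13]. We therefore state our results for D-WL. In this section, $c^r$ denotes its colors on clock graphs. We compare them with the computation trees of [16], which we use in a directed, non-backtracking form.

**Definition 6 (Computation tree).** The rooted temporal graph $T_L(G,v)$ is built from a root that is a copy of $v$. Let $x$ be a copy of $u$ at depth less than $L$. For each port at $u$, except the one represented by the event between $x$ and its parent, $x$ receives a new child. The child is a copy of the other endpoint of the port's event. It is joined to $x$ by a copy of that event, with the same direction and timestamp.

Isomorphisms of computation trees must map root to root.

Equality of timestamped computation trees is incomparable with time-respecting path isomorphism. A directed 6-cycle and two directed triangles, with all timestamps equal, have the same trees but are not isomorphic. The change of times before Definition 4, applied to a star, preserves the isomorphism type but changes the timestamped trees. The clock graph captures the information that the two notions have in common.

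**Theorem 2.** Let $v\in V_1$, $w\in V_2$ and $L\ge1$. Then

$$c^{4L}(v)=c^{4L}(w)\ \Longrightarrow\ T_L(G_1,v)\cong T_L(G_2,w)\ \Longrightarrow\ c^{2L-1}(v)=c^{2L-1}(w).$$

In particular, $v$ and $w$ have the same stable color if and only if their computation trees of every depth are time-respecting path isomorphic.

*Proof sketch.* In one round, a hub learns the colored isomorphism type of its session. In four rounds, an event learns the colored transition graphs at both endpoints and its own position in them. This suffices to extend an isomorphism of the trees by one level. Appendix C contains the full proof. ∎

Call a node embedding $F(G,v)$ *$L$-local* if it depends only on the timestamped tree $T_L(G,v)$. This includes every $L$-layer scheme in which nodes exchange messages along events, whatever use it makes of directions and timestamps. Call $F$ *invariant* if time-respecting path isomorphisms preserve it.

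**Corollary 2.** The embedding $c^{2L-1}$ is $L$-local and invariant. Any two nodes separated by some $L$-local invariant embedding are separated by $c^{4L}$.

*Proof.* The first claim follows from Theorems 1 and 2. For the second, note that $T_L(G,v)$ is its own computation tree of depth $L$. Hence $F(G,v)$ equals the value of $F$ at the root of $T_L(G,v)$. If $c^{4L}(v)=c^{4L}(w)$, the two trees are isomorphic by Theorem 2, and invariance gives $F(G_1,v)=F(G_2,w)$. ∎

We finally determine when the augmented event graph reaches this optimum.

**Theorem 3.**

(a) For every $\delta$, the color $c^{2r}$ of a node or event determines its color after $r$ rounds on the augmented event graph.

(b) For $\delta\in\{1,\infty\}$, D-WL separates the same pairs of nodes, and the same pairs of temporal graphs, on both representations.

(c) For $2\le\delta<\infty$, there are two temporal graphs with the same number of events between each ordered pair of nodes such that one round distinguishes their clock graphs, but no number of rounds distinguishes their augmented event graphs.

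*Proof sketch.* Two rounds through a hub simulate one round along $\rightsquigarrow$. For $\delta\in\{1,\infty\}$, equally colored ports are symmetric in their transition graph. For all other $\delta$, D-WL on the augmented event graph can confuse the middle of a session with its ends. Appendix C contains the full proof. ∎

## 6 Conclusion

The equivalence theorem of Heeg et al. remains true when the augmented event graph is replaced by a graph of linear size. For a given node mapping, it also remains true when isomorphism is replaced by WL equivalence. All the difficulty of time-respecting path isomorphism thus lies in matching the nodes, since the events can then be matched by refinement and sorting. The clock graph also attains the greatest expressive power available to local invariant methods.

**Limitations and Open Issues.** Our results concern expressive power and running time, and we have not evaluated trained models. The unrestricted problem contains static graph isomorphism, as the case in which all timestamps are equal. We do not characterize all temporal graphs that D-WL identifies, and we have not optimized the number of rounds in Theorem 2.

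## A Equivalence of Isomorphism and WL Indistinguishability

**Proof of Lemma 1.** By Observation 1, the successors of $e_i$ in the list are $f_{l_i},\dots,f_{l_i+a-1}$, where $l_1\le\dots\le l_p$. Let $x_j$ be the number of indices $i$ with $l_i=j$, so that $x_j=0$ for $j\le0$. Counting the predecessors of $f_j$ gives

$$x_{j-a+1}+\dots+x_j=b\qquad(1\le j\le q).$$

Thus $x_1=b$. Subtracting consecutive equations gives $x_j=x_{j-a}$ for $2\le j\le q$. So for $1\le j\le q$ we have $x_j=b$ if $a$ divides $j-1$, and $x_j=0$ otherwise. Since the $l_i$ are nondecreasing, $l_i=(\lceil i/b\rceil-1)a+1$. This is the claim. ∎

**Proof of Lemma 2.** Number the arrivals at $v$ in order of time. The set $\mathrm{pred}(f)$ of predecessors of a departure $f$ consists of the arrivals numbered $\alpha(f)+1,\dots,\beta(f)$. Both $\alpha$ and $\beta$ are nondecreasing functions of $t(f)$.

(a) Form a weighted graph on the departures of a session $K$. Join $f$ and $f'$ if they have a common predecessor, with weight $|\mathrm{pred}(f)\,\triangle\,\mathrm{pred}(f')|$. Let $D$ be its shortest-path distance. This construction uses only the graph $K$, so isomorphisms of sessions preserve $D$.

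If $f$ and $f'$ are joined and $t(f)\le t(f')$, then $\alpha(f)\le\alpha(f')<\beta(f)\le\beta(f')$. The weight of their edge is therefore $\kappa(f')-\kappa(f)$. By the triangle inequality, $D(f,f')\ge|\kappa(f)-\kappa(f')|$ for all departures $f,f'$ of $K$.

Let $f_1,\dots,f_q$ be the departures of $K$ in order of time, and let $j<q$. Since $K$ is connected, some arrival has one successor among $f_1,\dots,f_j$ and another among $f_{j+1},\dots,f_q$. By Observation 1, it precedes both $f_j$ and $f_{j+1}$. So consecutive departures are joined, and walking along them gives

$$D(f,f')=|\kappa(f)-\kappa(f')|.$$

It follows that $\max_{f'}D(f,f')$ is largest exactly when $\kappa(f)$ is minimal or maximal on $K$. The clocks are the functions $D(f,\cdot)$ for these $f$. Hence isomorphisms preserve the set of clocks.

(b) If $e\rightsquigarrow f$, then $\gamma(f)\in I_\gamma(e)$ by definition. Conversely, if $\gamma(f)\in I_\gamma(e)$, then $e$ has successors $f',f''$ with $\kappa(f')\le\kappa(f)\le\kappa(f'')$.

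Departures with equal $\kappa$ have equal $\alpha$ and $\beta$, by monotonicity, and so have the same predecessors. This settles the case in which either inequality is an equality. Otherwise $t(f')<t(f)<t(f'')$, and Observation 1 gives $e\rightsquigarrow f$. ∎

**Lemma 3.** Run D-WL on clock graphs from any initial coloring that refines the vertex labels. For an event $e$, the color $c^{r+2}(e)$ determines the multisets of $c^r$-colors of its successors and of its predecessors. In particular, an equitable coloring of clock graphs restricts to an equitable coloring of the augmented event graphs.

*Proof.* If $e$ has no edge to a hub, it has no successors. Otherwise take such an edge $e\to h$, with label $I$. The color $c^{r+2}(e)$ contains the pair $(I,c^{r+1}(h))$. The color $c^{r+1}(h)$ lists the pairs $(\gamma(f),c^r(f))$ for all departures $f$ of the session. By Lemma 2(b), the successors of $e$ are those with $\gamma(f)\in I$. Predecessors are recovered in the same way from an edge $h\to e$.

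For the last claim, start from the equitable coloring, whose classes no round splits. The edges between nodes and events are the same in both representations. ∎

**Proof of Theorem 1.**

*Size and construction.* Every session contains an arrival, so there are at most $2m$ hubs. Each event has two edges to or from nodes and at most four to or from hubs.

Distribute the sorted events to their endpoints. At each node, a sweep with monotone pointers computes $\alpha$ and $\beta$ for every departure, and the first and last successor of every arrival. A departure lies in a session exactly when $\alpha<\beta$. By the proof of Lemma 2(a), the departures of a session are consecutive, and consecutive departures $f,f'$ share a session exactly when $\alpha(f')<\beta(f)$. This yields all sessions and labels in $O(N)$ time.

*(i)⇔(ii).* A pair of bijections satisfying (1) induces isomorphisms $B_v\to B_{\pi_V(v)}$, and so maps sessions to sessions. By Lemma 2(a), it extends to a bijection of hubs that preserves all edges and labels.

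Conversely, an isomorphism of clock graphs preserves nodes, events, tails and heads. By Lemma 2(b), $e\rightsquigarrow f$ holds exactly when there is a hub $h$ with $e\to h\to f$ and $\ell(h,f)\in\ell(e,h)$. Its restriction to nodes and events therefore satisfies (1).

*(ii)⇒(iii).* The isomorphism respects the pinning, and D-WL is invariant under isomorphisms.

*(iii)⇒(iv).* The stable coloring of the pinned clock graphs is balanced. By Lemma 3, it restricts to a balanced equitable coloring of the pinned augmented event graphs.

*(iv)⇒(i).* Take any balanced equitable coloring of the pinned augmented event graphs. Its node classes are the pairs $\{v,\pi_V(v)\}$. An event has exactly one node among its in-neighbors and one among its out-neighbors. Hence, for each event class $P$, there are nodes $u,v$ such that all events of $P$ lead from $u$ to $v$ in $G_1$, and from $\pi_V(u)$ to $\pi_V(v)$ in $G_2$.

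Within one graph, the events of $P$ thus have distinct times. Since the coloring is balanced, matching them by rank defines a bijection $\pi_E$ that respects tails and heads.

Now consider event classes $P$ and $Q$, possibly equal. By equitability there are numbers $a,b$, common to both graphs, such that each event of $P$ has $a$ successors in $Q$ and each event of $Q$ has $b$ predecessors in $P$. If $a=0$, neither graph has a transition from $P$ to $Q$.

If $a\ge1$, the common head of $P$ is the common tail of $Q$, so Lemma 1 applies in each graph. The $i$-th event of $P$ precedes the $j$-th event of $Q$ exactly when $\lceil i/b\rceil=\lceil j/a\rceil$. Thus $\pi_E$ preserves $\rightsquigarrow$ in both directions, and (1) holds. This also proves the last sentence of the theorem. ∎

**Proof of Corollary 1.**

(a) Isomorphic graphs are not distinguished. Conversely, if the graphs are not distinguished, the stable coloring is balanced. Each node class then has one node in each graph, which defines a bijection $\pi_V$. The same coloring is balanced and equitable for the graphs pinned by $\pi_V$, so Theorem 1 applies. On clock graphs, sorting, construction and refinement take $O(N\log N)$ time.

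(b) We use the following result of Schweitzer and Wiebking [15]. Consider objects built from a colored ground set by repeatedly forming finite sets and tuples, represented as directed acyclic graphs of size $s$. If all color classes have at most $k$ elements, such objects can be canonized, and hence tested for isomorphism, in $2^{O(k)}s^{O(1)}$ time.

Color the nodes by the stable coloring of the two clock graphs, and reject if it is unbalanced. For $e=(u,v;t)$, define $d^0(e)=(u,v)$ and

$$d^{r+1}(e)=\big(d^r(e),\ \{\!\{d^r(f):f\rightsquigarrow e\}\!\},\ \{\!\{d^r(f):e\rightsquigarrow f\}\!\}\big).$$

Let $X(G)=\{\!\{d^{2m}(e):e\in E\}\!\}$. Encode a multiset as a set of pairs of an element and its multiplicity, and numbers as von Neumann ordinals. Then $X(G)$ is an object over $V$ with a representation of polynomial size.

The node mapping of a time-respecting path isomorphism preserves colors and maps $X(G_1)$ to $X(G_2)$. Conversely, suppose that a color-preserving bijection $\pi_V$ does so, and identify $V_1$ with $V_2$ through it. On the $2m$ events, the partition given by $d^{2m}$ is stable and balanced, and each class has a fixed tail and head. Together with the pairs $\{v,\pi_V(v)\}$, it is a balanced equitable coloring of the pinned augmented event graphs. Theorem 1 gives $G_1\cong G_2$. It therefore suffices to test $X(G_1)$ and $X(G_2)$ for isomorphism.

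(c) The event classes do not depend on which distinct labels the nodes receive, so the quotient is invariant. Conversely, the quotient records the endpoints and size of each class. For each edge from $P$ to $Q$ it records $a$, and hence $b=a|P|/|Q|$. Given an isomorphism of quotients, matching the events of corresponding classes by rank satisfies (1) by Lemma 1. ∎

## B Clock Graphs without Edge Labels

**Proposition 1.** There is a variant of the clock graph with the same vertex labels, no edge labels, at most $n+5m$ vertices and at most $10m$ edges. Restricted to nodes and events, it has the same isomorphisms and the same stable D-WL partition.

*Proof.* For a hub $h$ with clock $\gamma$, let $s=\max\gamma$. Replace $h$ by a directed path $h_0\to\dots\to h_s$ of vertices labeled *hub*. Replace an edge $h\to f$ with label $i$ by $h_i\to f$. Replace an edge $e\to h$ with label $[i,j]$ by $e\to h_i$.

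On a session with $p$ arrivals, each of $\alpha$ and $\beta$ varies by at most $p-1$. Each path therefore has fewer than $2p$ vertices, which gives the size bounds.

The omitted endpoint $j$ can be recovered. If $s=0$, then $j=0$. Otherwise $e$ also points to a vertex $h'_{i'}$ on the path of the other clock, and $j=s-i'$. Each representation can thus be reconstructed from the other without making choices, so their isomorphisms correspond.

Given an equitable coloring $c$ of clock graphs, coloring $h_i$ by $(c(h),i)$ is equitable for the variant. Conversely, take an equitable coloring of the variant. A path vertex has at most one in-neighbor and one out-neighbor labeled *hub*. Its color therefore determines its position and the sequence of colors along its path. Color each hub by this sequence.

By the recovery rule, the color of an event determines the labels of its hub edges, together with the colors of those hubs. The color of a hub determines the colors of the events attached at each position, and hence also the labels of their edges. So this coloring of the clock graphs is equitable. The two stable partitions of nodes and events therefore refine each other. ∎

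## C Expressive Power of Message Passing on the Clock Graph

If a node $x$ of $T_L(G,v)$ has depth less than $L$ and is a copy of $u$, then $B_x$ is a copy of $B_u$. Nodes at depth $L$ have a single port. By (1), we can construct an isomorphism of computation trees level by level. At each pair of matched nodes of depth less than $L$, we choose an isomorphism of transition graphs that matches the ports leading to the parents. This choice matches the children, whose labels must agree.

**Proof of Theorem 2.**

*First implication.* Let $B_u^r$ be $B_u$ with every port colored by the $c^r$-color of its event. We establish three facts.

1. *For either port of an event $e$, the color $c^{r+2}(e)$ determines the isomorphism type of its component in $B_u^r$, with this port marked.* If $e$ has no hub edge on that side, the port is isolated. Otherwise $c^{r+2}(e)$ gives the label of such an edge and the color $c^{r+1}(h)$ of its hub. This color lists the side, label and $c^r$-color of every port in the session. By Lemma 2(b), the labels determine the edges of the session, and ports that agree in all three data are interchangeable.

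2. *The color $c^{r+3}(u)$ determines the isomorphism type of $B_u^r$.* By Fact 1, it gives the number of ports that lie in components of each colored type. Dividing by the size of the type gives the number of such components.

3. *For either port of $e$, located at $u$, the color $c^{r+4}(e)$ determines the isomorphism type of $B_u^r$ with this port marked.* It determines the marked component by Fact 1. It also determines $c^{r+3}(u)$, and so the multiset of all component types by Fact 2.

Suppose that $c^{4L}(v)=c^{4L}(w)$. Give all copies in the trees the colors of their originals, and put $r_j=4(L-j)-3$. At depth $j<L$ we choose isomorphisms of transition graphs that preserve $c^{r_j}$.

At the roots this is possible by Fact 2, since $r_0+3=4L$. At depth $j\ge1$, the events leading to the parents agree in $c^{r_{j-1}}=c^{r_j+4}$, so it is possible by Fact 3. As $r_j\ge1$, matched events have equally labeled endpoints. Hence the trees are isomorphic.

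*Second implication.* By Theorem 1, isomorphic trees have isomorphic clock graphs, so their roots have the same colors. It remains to show that the root of $T=T_L(G,v)$ has the color $c^{2L-1}(v)$ when D-WL is run on $T^{\rm clk}$.

Assign level $2j$ to each node of depth $j$ and to its hubs. Assign level $2j-1$ to each event between depths $j-1$ and $j$. Edges of $T^{\rm clk}$ join consecutive levels.

Every vertex $z$ of level at most $2L-1$ is a copy of a vertex $p(z)$ of $G^{\rm clk}$ with the same label. If its level is at most $2L-2$, then $p$ maps the incoming and outgoing edges of $z$ bijectively to those of $p(z)$, preserving labels. By induction on $r$, we have $c^r(z)=c^r(p(z))$ whenever the level of $z$ is at most $2L-1-r$. Taking $z$ to be the root completes the proof. ∎

**Proof of Theorem 3.**

(a) This follows from Lemma 3 by induction on $r$.

(b) Color all ports by the stable coloring of the augmented event graphs. Let $x$ and $y$ be nodes of the same color. They have equally many arrivals of each color, and equally many departures of each color. By Lemma 1, matching these by rank is a color-preserving isomorphism $B_x\to B_y$.

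We claim that any two ports at $y$ with the same side and color are exchanged by a color-preserving automorphism of $B_y$.

- If $\delta=\infty$, the neighborhoods of ports on one side are nested. Ports of equal color have equal degree, and so have the same neighborhood. We may swap them.
- If $\delta=1$, every session is complete bipartite. The color of a port determines the color counts on the opposite side of its session, and the color of any neighbor determines those on its own side. So the two ports are both isolated, or are twins in one session, or lie in two sessions with the same color counts. In each case they can be exchanged.

The isomorphism $B_x\to B_y$ can thus be chosen to match any prescribed pair of ports with the same side and color. Matched events have equally colored endpoints. The level-by-level construction now shows that the computation trees of $x$ and $y$ are isomorphic at every depth. By Theorem 2, $x$ and $y$ have the same stable color in the clock graphs. Together with (a), this shows that the two partitions of the nodes coincide.

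In an equitable coloring, every class adjacent to a balanced class is balanced, by counting the edges between the two classes in each graph. Every event or hub is connected to a node. So either stable coloring is balanced exactly when its node classes are, and the same pairs of graphs are distinguished.

(c) Put $d=\delta-1\ge1$ and $t_j=1+jd$. Let $F$ be the temporal graph with the following events, where $(\mu_1,\mu_2,\mu_3,\mu_4)=(2,1,1,2)$:

- five *central* events $g_j=(u,v;t_j)$, for $1\le j\le5$;
- for $1\le j\le4$, exactly $\mu_j$ *entries* into $u$ at time $t_j-1$, each from a new source node;
- for $1\le j\le4$, exactly $\mu_j$ *exits* out of $v$ at time $t_{j+1}+1$, each to a new sink node.

An entry of index $j$ has exactly the successors $g_j,g_{j+1}$. An exit of index $j$ has exactly the predecessors $g_j,g_{j+1}$. Hence $g_j$ has two predecessors and two successors if $j$ is odd, and three of each if $j$ is even.

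Take two disjoint copies $F$ and $F'$. To obtain $G_1$, exchange the heads of $g_1$ and $g_1'$. To obtain $G_2$, delay all of $F'$ by $2d$ and exchange the heads of $g_3$ and $g_1'$. The two graphs have the same number of events between each ordered pair of nodes. In both cases the exchanged events are simultaneous and have odd index. So every transition graph is as in $F$, including the parities of the central events.

Color the nodes as sources, copies of $u$, copies of $v$, and sinks. Color the events as entries, odd central events, even central events, and exits. Each entry and each exit is adjacent to one odd and one even central event. With the counts above, this coloring of the augmented event graphs is balanced and equitable. So D-WL never distinguishes them.

Now consider the clocks in $F$. At $u$, the increasing clock takes the values $0,1,4,7,8$ on $g_1,\dots,g_5$. At $v$, it takes the values $0,2,4,6$ on the exits of indices $1,\dots,4$. The decreasing clocks give the same sequences in reverse. The label $[2,4]$ thus occurs only on the hub edges of the third arrival at a copy of $v$.

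In $G_1$, such an event is also the third departure at its tail, so both of its incoming hub edges have label $4$. In $G_2$, the event from $u'$ to $v$ is the third arrival at $v$ but the first departure at $u'$, so its incoming hub edges have labels $0$ and $8$. After one round, it has a color that does not occur in $G_1^{\rm clk}$. ∎
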